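# Efficient online drift estimation for jump-diffusion processes without auxiliary memory

Claude

*Autonomous unpublished manuscript*

We study online estimators of the drift parameter of an ergodic jump-diffusion that store only the current estimate, so that the observed process and the estimate form a Markov pair. We construct such an estimator that attains the Cramér–Rao bound from any starting point in a regular identifiable model, however many local maxima the likelihood has. It adds to Fisher scoring a term confined to a thin shell that sweeps the parameter set. The Lipschitz constant $L_t$ of its update rule, normalised by the learning rate $1/t$, may grow arbitrarily slowly, and its risk is $1+O(1/L_t)$ times the bound. We prove that this is optimal. When the limiting likelihood has a spurious mode, no rule with bounded $L_t$ is efficient, and for regularly growing $L_t=o(t^{1/3})$ the order $1/L_t$ cannot be improved.

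*Keywords:* online estimation, jump-diffusion, asymptotic efficiency, multimodal likelihood, stochastic approximation, SGDCT.

## 1. Introduction

An online estimator discards most of the data it has seen, yet one would like it to compete with an estimator that keeps everything. In this paper we determine what is lost in the extreme case where only the estimate itself is stored. One observes an $\mathbb R^n$-valued process that satisfies

$$
dX_t=b(X_t,\theta^*)\,dt+\sigma(X_t)\,dB_t+\int\xi(X_{t-},z)\,\tilde\mu(dt,dz),\qquad X_0=x_0. \tag{1.1}
$$

Here $B$ is a Brownian motion, $\mu$ is an independent Poisson measure with intensity $dt\,\nu(dz)$, and $\tilde\mu$ is its compensated version. The only unknown is $\theta^*\in\mathbb R^d$. Subtracting from $X$ the compensated sum of its jumps gives an observable process $Y$ with $dY_t=b(X_t,\theta^*)dt+\sigma(X_t)dB_t$.

Write $\Sigma=\sigma\sigma^\top$ and $|u|_A^2=u^\top Au$. Let $\nabla b$ be the Jacobian of $b$ in $\theta$, and let $\pi^\theta$ be the invariant law under the parameter $\theta$. The Kullback–Leibler rate and the Fisher information are

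$$
\bar g(\theta,\theta^*)=\frac12\int|b(x,\theta)-b(x,\theta^*)|^2_{\Sigma(x)^{-1}}\,\pi^{\theta^*}(dx),\qquad I(\theta)=\int\nabla b(x,\theta)^\top\Sigma(x)^{-1}\nabla b(x,\theta)\,\pi^\theta(dx). \tag{1.2}
$$

Bhudisaksang and Cartea (2021) estimate $\theta^*$ by stochastic gradient descent in continuous time (SGDCT), driven by either $X$ or $Y$, and prove that $\nabla_\theta\bar g(\theta_t,\theta^*)\to0$. One of their motives is that $(X_t,\theta_t)$ is then Markov, which is what dynamic programming needs in adaptive robust control, see Bielecki et al. (2019). The offline maximum likelihood estimator (MLE) achieves much more. In a regular identifiable model it is *efficient* at every $\theta^*$, that is,

$$
\sqrt t\,(\theta_t-\theta^*)\Rightarrow N\big(0,I(\theta^*)^{-1}\big). \tag{1.3}
$$

We ask whether an estimator that keeps $(X_t,\theta_t)$ Markov can do the same when $\bar g$ has several local minima.

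The answer depends on how sharply the update rule may vary in $\theta$. Some restriction of this kind is needed, since otherwise further statistics could be hidden in the remote digits of $\theta_t$. Let the update be $1/t$ times a rule with Lipschitz constant of order $L_t$. We show that in a multimodal model **efficiency is possible if and only if $L_t\to\infty$, and the optimal excess risk has order $1/L_t$**. In particular, no fixed choice of estimating function, preconditioner or jump filter makes SGDCT efficient in such a model.

We now outline the argument. Apart from a boundary term, our estimator is

$$
d\theta_t=\frac1t\Big[I(\theta_t)^{-1}\nabla b(X_t,\theta_t)^\top+K\,\Psi(t,\theta_t)\,(c-\theta_t)\big(b(X_t,c)-b(X_t,\theta_t)\big)^\top\Big]\Sigma(X_t)^{-1}\big(dY_t-b(X_t,\theta_t)dt\big). \tag{1.4}
$$

The first term is Fisher scoring. In the second, $\Psi$ is a deterministic cutoff supported on a spherical shell of thickness about $1/L_t$. The shell contracts onto a centre $c$, which cycles through a finite grid.

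When $c$ is close to $\theta^*$, the second term has mean close to $2K\Psi\,\bar g(\theta_t,\theta^*)(c-\theta_t)\,dt/t$. The shell therefore acts as a wall for a wrong estimate and carries it towards $c$. For an estimate near $\theta^*$ the mean is almost zero, whatever $c$ is. The shell then passes through the estimate and adds a variance proportional to its thickness.

For the converse, we show that an estimator that is nearly efficient at a point $\theta$ must, on average, follow the Fisher scoring direction near $\theta$, *even when the data come from another parameter*. Efficiency around a spurious minimum thus confines the estimate to that minimum.

Earlier efficient recursions either assume a favourable landscape or store more than the estimate. Recursive scoring goes back to Sakrison (1965) and Nevel'son and Has'minskii (1973), under global stability conditions. For diffusions, Sirignano and Spiliopoulos (2017, 2020) introduce SGDCT and prove a central limit theorem when $\bar g$ has a single critical point. Bielecki et al. (2017) build recursive confidence regions under a global monotonicity condition, with two auxiliary recursions. Fabian (1978) and Kutoyants (2017) avoid such conditions by using a separate consistent estimator.

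For multimodal objectives with independent data, the annealing scheme of Gelfand and Mitter (1991) has no auxiliary memory, but its rate is logarithmic, see Pelletier (1998). Gerber and Heine (2021) reach the rate $t^{-1/2}$ up to logarithms with a number of particles exponential in $d$. Gerber and Douc (2022) observe that rate numerically for another particle method. We know of no earlier estimator that is efficient under identifiability alone while storing only its current value, and of no earlier lower bound for this class.

Two older ideas are related to (1.4). Cover (1969) shows that time-varying rules can make up for a finite memory in hypothesis testing. Deterministic searches that halt when a residual vanishes are used in adaptive control, with auxiliary states, by Mårtensson (1985) and Tyukin et al. (2013).

Section 2 states and proves the main theorem. Section 3 applies it to the estimation of a frequency, and Section 4 concludes. Two technical proofs are in the appendix.

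## 2. Online Markov estimators

Throughout, $\Theta\subset\mathbb R^d$ is compact and convex, and $\theta^*$ belongs to a compact subset $\Theta_0$ of its interior. The filtration $(\mathcal F_t)$ is generated by $X$ and $\mu$. Under the parameter $\theta$, we write $\mathbb P_\theta$, $\mathbb P_{x,\theta}$ and $\bar{\mathbb P}_\theta$ for the laws with $X_0=x_0$, $X_0=x$ and $X_0\sim\pi^\theta$. The $L^p$ norm is $\|\cdot\|_p$.

An *envelope* is a function $w(x)=C(1+|x|^q)$. Constants $C$ and envelopes $w$ may change from line to line. They never depend on time or on the true parameter.

### 2.1. Main result and conditions

**Condition 2.1.** The functions $b(\cdot,\theta)$, $\sigma$ and $x\mapsto\xi(x,\cdot)\in L^2(\nu)$ are locally Lipschitz, and the solutions of (1.1) do not explode for any $\theta\in\Theta$. The function $b(x,\cdot)$ is $C^2$. For an envelope $w$ and a function $\kappa\in\bigcap_{2\le p<\infty}L^p(\nu)$,

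$$
|b|+|\nabla b|+|\nabla^2b|+|\sigma|+|\Sigma^{-1}|\le w(x),\qquad|\xi(x,z)|\le w(x)\kappa(z).
$$

**Condition 2.2. Exponential ergodicity.** For each $\theta\in\Theta$ there is an invariant law $\pi^\theta$ with moments of all orders. For each $q>0$ there are $C_1,C_2>0$ such that

$$
\Big|\mathbb E_{x,\theta}f(X_t)-\int f\,d\pi^\theta\Big|\le C_1e^{-C_2t}(1+|x|^q)
$$

for all $\theta\in\Theta$, $x$, $t\ge0$ and Borel $f$ with $|f|\le1+|\cdot|^q$.

**Condition 2.3. Identifiability.** For $\theta,\theta^*\in\Theta$, the matrix $I(\theta)$ is invertible, and $\bar g(\theta,\theta^*)>0$ if $\theta\ne\theta^*$.

These conditions allow jumps of infinite variation and any number of critical points of $\bar g$. Condition 2.2 gives $\sup_{t,\theta}\mathbb E_{x,\theta}|X_t|^q\le C(1+|x|^q)$, which we use without comment.

**Definition 2.4.** Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing, with $t^{-1/3}L_t$ nonincreasing and tending to zero. A *Markov estimator of roughness $L$* has a deterministic initial value $\theta_1$ and solves, for $t\ge1$,

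$$
d\theta_t=\frac1t\Big[a(t,X_t,\theta_t)\,dt+h(t,X_t,\theta_t)\,dY_t+\int j(t,X_{t-},\theta_{t-},z)\,\tilde\mu(dt,dz)\Big]. \tag{2.1}
$$

The coefficients are Borel. For some $w$ and $\kappa$ as in Condition 2.1, each $f\in\{a,h\}$ satisfies

$$
|f(t,x,y)|\le w(x),\qquad|f(t,x,y)-f(t,x,y')|\le L_t\,w(x)\,|y-y'|,
$$

and $j$ satisfies the same bounds multiplied by $\kappa(z)$.

The coefficients may depend on time and on the model in any way. Both estimators of Bhudisaksang and Cartea (2021), with a learning rate $O(1/t)$ and coefficients cut off outside $\Theta$, have roughness $L\equiv1$. The Burkholder–Davis–Gundy (BDG) inequality and its Poisson version (Applebaum, 2009, Theorem 4.4.23) give

$$
\|\theta_u-\theta_t\|_p\le C(1+u-t)/t,\qquad u\ge t\ge1,\quad p\ge2. \tag{2.2}
$$

**Definition 2.5.** Let $\theta^\circ\in\Theta_0$. An open set $W$ with closure in $\Theta_0\setminus\{\theta^\circ\}$ is a *trap* for $\theta^\circ$ if there is a level $\lambda$ with

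$$
\inf_W\bar g(\cdot,\theta^\circ)<\lambda<\min_{\partial W}\bar g(\cdot,\theta^\circ)
$$

that is not a critical value of $\bar g(\cdot,\theta^\circ)$ on $W$.

A local minimiser other than $\theta^\circ$ lies in a trap whenever it is an isolated critical point in the interior of $\Theta_0$.

Define the score and the departure from the efficient expansion by

$$
S_t(\theta)=\int_0^t\nabla b(X_s,\theta)^\top\Sigma(X_s)^{-1}\big(dY_s-b(X_s,\theta)ds\big),\qquad Z_t(\theta)=t(\theta_t-\theta)-I(\theta)^{-1}S_t(\theta),
$$

and put

$$
R_t(\theta)=t\,\mathbb E_\theta|\theta_t-\theta|^2_{I(\theta)},\qquad\Delta_t(\theta)=t^{-1}\mathbb E_\theta|Z_t(\theta)|^2_{I(\theta)}.
$$

The Cramér–Rao value of the risk $R_t$ is $d$. By Itô's isometry and Condition 2.2,

$$
t^{-1}\mathbb E_\theta|I(\theta)^{-1}S_t(\theta)|^2_{I(\theta)}=d+O(1/t). \tag{2.3}
$$

**Theorem 2.6. Efficiency of Markov estimators.** *Suppose Conditions 2.1 to 2.3 hold, and let $L$ be as in Definition 2.4.*

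*(i) There is a Markov estimator of roughness $L$, computed from $X$ alone and started at any $\theta_1\in\Theta$, such that $\theta_t\to\theta^*$ almost surely for every $\theta^*\in\Theta_0$, and*

$$
\sup_{\theta\in\Theta_0}\big(|R_t(\theta)-d|+\Delta_t(\theta)\big)\le C/L_t,\qquad t\ge1.
$$

*If $L_t\to\infty$, it satisfies (1.3) at every $\theta^*\in\Theta_0$.*

*(ii) If the model has a trap, then every Markov estimator of roughness $L$ satisfies*

$$
\limsup_{t\to\infty}L_t\Big(\sup_{\theta\in\Theta_0}R_t(\theta)-d\Big)>0.
$$

*(iii) Let $W$ be a trap for $\theta^\circ$. If a Markov estimator of bounded roughness satisfies (1.3) at every point of $W$, then $\mathbb P_{\theta^\circ}(\theta_t\in W\text{ for all large }t)>0$. In particular, it is inconsistent at $\theta^\circ$.*

When $L_t\to\infty$, part (i) also gives confidence regions of the kind used in adaptive robust control. The ellipsoid $\{\theta:t|\theta-\theta_t|^2_{I(\theta_t)}\le\chi^2_{d,1-\alpha}\}$ is a function of $(t,\theta_t)$ only, and it covers $\theta^*$ with limiting probability $1-\alpha$.

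### 2.2. Likelihood ratio and deviation term

We first collect the estimates that both halves of the proof use.

**Lemma 2.7. Change of parameter.** *For a common initial law, the laws under any $\theta,\theta'\in\Theta$ are equivalent on each $\mathcal F_t$. Moreover:*

*(a) $I$ and $I^{-1}$ are Lipschitz on $\Theta$, and $\bar g$ is continuous on $\Theta^2$.*

*(b) If $V$ is $\mathcal F_t$-measurable and $\sup_\theta\mathbb E_\theta V^2<\infty$, then $\theta\mapsto\mathbb E_\theta V$ is Lipschitz and differentiable, with gradient $\mathbb E_\theta[VS_t(\theta)]$.*

*(c) For each $\alpha>0$ there is $C_\alpha$ such that $\bar{\mathbb P}_{\theta'}(A)\le\alpha+C_\alpha\bar{\mathbb P}_\theta(A)$ for all $A\in\mathcal F_1$ and $\theta,\theta'\in\Theta$.*

The proof is in Appendix A.1.

**Lemma 2.8. Averaging.** *Consider a Markov estimator under $\mathbb P_\theta$. Let $f(s,x,y)$ be Borel, with $\int f(s,x,y)\pi^\theta(dx)=0$ and*

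$$
|f(s,x,y)|\le w(x)\varphi(y),\qquad|f(s,x,y)-f(s,x,y')|\le K_f\,w(x)|y-y'|
$$

*for $s\in[t,t+\ell]$, where $t,\ell\ge1$. Then, for $p\ge2$,*

$$
\Big\|\sup_{t\le u\le t+\ell}\Big|\int_t^uf(s,X_s,\theta_s)ds\Big|\Big\|_p\le C\Big(\sqrt\ell\sup_{t\le s\le t+\ell}\|\varphi(\theta_s)\|_{2p}+\frac{K_f\,\ell}t\Big).
$$

The proof, in Appendix A.2, adapts the Poisson equation method of Métivier and Priouret (1984). It needs no regularity in $x$.

The *mean field* of (2.1) under $\mathbb P_\theta$ is

$$
F^\theta(t,y)=\int\big[a(t,x,y)+h(t,x,y)b(x,\theta)\big]\pi^\theta(dx).
$$

It is bounded by $C$ and is $CL_t$-Lipschitz in $y$. For Fisher scoring it equals

$$
v(y,\theta)=-I(y)^{-1}\nabla_y\bar g(y,\theta).
$$

We measure the distance from the mean dynamics by the deviation term

$$
\Gamma_t=\sup_{t\le u\le u'}\Big|\theta_{u'}-\theta_u-\int_u^{u'}F^\theta(s,\theta_s)\frac{ds}s\Big|,
$$

and we put $\Omega_T=\{\Gamma_t\le t^{-2/5}\text{ for all }t\ge T\}$.

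**Proposition 2.9. Size of the deviation term.** *For all $p\ge2$ and $N>0$, we have $\|\Gamma_t\|_p\le Ct^{-1/2}$ and $\mathbb P_\theta(\Omega_T^c)\le CT^{-N}$. The second bound also holds conditionally on any event in $\mathcal F_T$ on which $|X_T|\le M$, with $C$ depending on $M$ but not on the event.*

**Proof.** On $[t,2t]$, the deviation is the sum of a martingale and the time integral of $f=s^{-1}(a+hb(\cdot,\theta)-F^\theta)$. The supremum of the martingale has $L^p$ norm at most $Ct^{-1/2}$. Lemma 2.8 with $\varphi=1/t$, $K_f=L_{2t}/t$ and $\ell=t$ gives the same bound for the integral. Summing over dyadic intervals proves the first claim.

Since $\Gamma$ is nonincreasing, $\Omega_T^c\subset\bigcup_{k\ge0}\{\Gamma_{2^kT}>(2^{k+1}T)^{-2/5}\}$. Markov's inequality with large $p$ gives the second claim. Conditioning on an event in $\mathcal F_T$ leaves the dynamics after $T$ unchanged. The constants depend on it only through the moments of $X_s$, $s\ge T$, which are bounded in terms of $M$. $\square$

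### 2.3. Convergence of the sweeping estimator

Let $D$ be the diameter of $\Theta$, and let $\psi(u)=\min\{1,(2-|u|)^+\}$. Let $\chi:\Theta\to[0,1]$ be Lipschitz, equal to one near $\Theta_0$ and to zero on $\partial\Theta$. Given constants $K,P,\rho>0$ and a periodic sequence of centres $c_k\in\Theta_0$, put $t_k=e^{kP}$ and $\rho_k=\rho/L_{t_k}$. In the $k$th *cycle* $[t_k,t_{k+1})$, define

$$
r(t)=D-\log(t/t_k),\qquad\Psi(t,y)=\psi\Big(\frac{|y-c_k|-r(t)}{\rho_k}\Big),
$$

$$
H(t,x,y)=\Big[I(y)^{-1}\nabla b(x,y)^\top+K\Psi(t,y)(c_k-y)\big(b(x,c_k)-b(x,y)\big)^\top\Big]\Sigma(x)^{-1}.
$$

The shell contracts onto $c_k$ and is then absent until the next cycle. The *sweeping estimator* is

$$
d\theta_t=\frac1t\Big[\chi(\theta_t)H(t,X_t,\theta_t)\big(dY_t-b(X_t,\theta_t)dt\big)+K\big(1-\chi(\theta_t)\big)(c_k-\theta_t)\,dt\Big]. \tag{2.4}
$$

We extend the coefficients to $\mathbb R^d$ by evaluating them at the projection onto $\Theta$. Then (2.4) is a Markov estimator of roughness $L$ with continuous paths. Outside $\Theta$ it has no noise and, by convexity, its distance to $\Theta$ does not increase. Hence it never leaves $\Theta$.

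Write $v(y)=v(y,\theta^*)$. The mean field under $\mathbb P_{\theta^*}$ is

$$
F(t,y)=\chi(y)\big[v(y)+K\Psi(t,y)\,m(y,c_k)(c_k-y)\big]+K(1-\chi(y))(c_k-y), \tag{2.5}
$$

where

$$
m(y,c)=\int\big(b(x,c)-b(x,y)\big)^\top\Sigma(x)^{-1}\big(b(x,\theta^*)-b(x,y)\big)\pi^{\theta^*}(dx).
$$

By Taylor's formula and Lemma 2.7(a), there is $C_0$ such that

$$
|v(y)+y-\theta^*|\le C_0|y-\theta^*|^2,\qquad|m(y,c)|\le C_0|y-\theta^*|,\qquad|m(y,c)-2\bar g(y,\theta^*)|\le C_0|c-\theta^*|.
$$

We choose the constants in the following order, uniformly in $\theta^*\in\Theta_0$.

1. Take $\delta\in(0,1]$ so that $|y-\theta^*|\le5\delta$ implies $\chi(y)=1$ and $|v(y)+y-\theta^*|\le|y-\theta^*|/10$.
2. Take $\gamma\in(0,1]$ so that $\bar g(y,\theta^*)\ge\gamma$ for $y\in\Theta$ with $|y-\theta^*|\ge\delta/2$.
3. Take the centres so that each point of $\Theta_0$ is within $\min\{\delta/2,\gamma/C_0\}$ of one of them.
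4. Put $K=(\sup|v|+2)/(\gamma\delta)$, $K_1=2+KC_0D$ and $\delta_1=\min\{\delta,1/(8K_1)\}$.
5. Take $P\ge7$ with $4\delta e^{-0.9(P-D-1)}\le\delta_1/2$, and $\rho\le\delta/4$ with $e^{12K_1\rho}\le2$.

**Proposition 2.10. Global convergence.** *The estimator (2.4) converges to $\theta^*$ almost surely, and $\|\theta_t-\theta^*\|_p\le Ct^{-1/2}$ for every $p\ge2$.*

**Proof.** We work on $\Omega_T$, in a cycle with $t_k\ge T$, and use logarithmic time $s\in[kP,(k+1)P]$. Put

$$
y(s)=\theta_{e^s},\qquad\bar y(s)=y(kP)+\int_{kP}^sF(e^u,y(u))\,du,\qquad q(s)=|\bar y(s)-c_k|-r(e^s).
$$

Then $|y-\bar y|\le\Gamma:=\Gamma_{t_k}\le t_k^{-2/5}$, while $\rho_k\ge t_k^{-1/3}/C$. We take $T$ larger than a constant, so that $\Gamma\le\rho_k/2$ and each term $C\Gamma$ below is as small as required. The functions $\bar y$ and $q$ are Lipschitz, and differential inequalities are understood almost everywhere. Whenever $|y-\theta^*|\le5\delta$, (2.5) gives

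$$
|\bar y'|\le K_1|y-\theta^*|,\qquad\frac d{ds}|\bar y-\theta^*|\le\big(-0.9+K_1\Psi(e^s,y)\big)|\bar y-\theta^*|+C\Gamma. \tag{2.6}
$$

Write $e_k=|\theta_{t_k}-\theta^*|$.

*Step 1: a good centre captures the estimate.* Suppose $|c_k-\theta^*|\le\min\{\delta/2,\gamma/C_0\}$. If $\Psi=1$ and $|y-c_k|\ge\delta$, then $m(y,c_k)\ge\gamma$, so

$$
\Big\langle F,\frac{y-c_k}{|y-c_k|}\Big\rangle\le\sup|v|-K\gamma\delta\le-2.
$$

This applies whenever $r\ge2\delta$ and $0\le q\le\rho_k/2$. At such times $q'\le-2+C\Gamma+1<0$. Since $q(kP)\le0$, we have $q\le0$ until $r=2\delta$. At that time $|\bar y-\theta^*|\le5\delta/2$.

For the rest of the cycle, $\Psi$ vanishes outside the ball of radius $3\delta$ about $\theta^*$. By (2.6), $|\bar y-\theta^*|$ decreases when it lies in $[7\delta/2,4\delta]$, so it stays below $4\delta$. From $s=kP+D+1$ onwards $\Psi$ vanishes identically, and (2.6) gives

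$$
e_{k+1}\le4\delta e^{-0.9(P-D-1)}+C\Gamma\le\delta_1.
$$

*Step 2: no centre dislodges a captured estimate.* Let $c_k$ be arbitrary, and suppose $e_k\le\delta_1$. As long as $|\bar y-\theta^*|\le3\delta_1$, we have $|\bar y'|\le4K_1\delta_1\le1/2$, and hence $q'\ge1/2$. Since $\Psi(e^s,y)\ne0$ requires $|q|\le3\rho_k$, the estimate spends a logarithmic time of at most $12\rho$ in the shell. Gronwall's inequality and (2.6) give

$$
|\bar y(s)-\theta^*|\le2e^{-0.9(s-kP)}e_k+C\Gamma<3\delta_1.
$$

The bound therefore holds throughout the cycle. As $P\ge7$,

$$
\sup_{t_k\le t\le t_{k+1}}|\theta_t-\theta^*|\le2e_k+C\Gamma_{t_k},\qquad e_{k+1}\le e^{-0.8P}e_k+C\Gamma_{t_k}\le\delta_1.
$$

*Step 3: the rate.* The centres are periodic, so a cycle with a good centre is completed between the times $T$ and $CT$. Iterating Step 2 gives, on $\Omega_T$ and for $t\ge CT$,

$$
|\theta_t-\theta^*|\le C(T/t)^{4/5}+C\sum_{T\le t_i\le t}(t_i/t)^{4/5}\,\Gamma_{t_i}.
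$$

This proves convergence on $\bigcup_T\Omega_T$, which has probability one. For the moment bound, take $T=t^{1/4}$, use $|\theta_t-\theta^*|\le D$ outside $\Omega_T$, and apply Proposition 2.9. $\square$

### 2.4. Efficiency of the sweeping estimator

**Proof of Theorem 2.6(i).** Write $U_t=\theta_t-\theta^*$, $I=I(\theta^*)$ and $S_t=S_t(\theta^*)$. The shell is close to $\theta^*$ on the deterministic set of times

$$
\mathcal T=\bigcup_k\big\{s\in[t_k,t_{k+1}):\big||\theta^*-c_k|-r(s)\big|\le3\rho_k\big\}.
$$

Its part in the $k$th cycle has length at most $Ct_k/L_{t_k}$. For $t_k\le t$ we have $1/L_{t_k}\le(t/t_k)^{1/3}/L_t$. Summing geometric series gives

$$
\int_1^t\mathbf 1_{\mathcal T}(s)\,ds\le\frac{Ct}{L_t},\qquad\int_1^t\mathbf 1_{\mathcal T}(s)\,s^{-1/2}ds\le\frac{C\sqrt t}{L_t}. \tag{2.7}
$$

If $s\notin\mathcal T$ and $\Psi(s,\theta_s)\ne0$, then $|U_s|\ge\rho_k\ge s^{-1/3}/C$. Thus $\Psi(s,\theta_s)\le\mathbf 1_{\mathcal T}(s)+Cs|U_s|^3$. Put

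$$
H_0(x)=I^{-1}\nabla b(x,\theta^*)^\top\Sigma(x)^{-1},\qquad G_s=\chi(\theta_s)H(s,X_s,\theta_s)-H_0(X_s).
$$

Then $|G_s|\le w(X_s)(|U_s|+\Psi(s,\theta_s))$, and Proposition 2.10 yields

$$
\|G_s\|_4\le C\big(s^{-1/2}+\mathbf 1_{\mathcal T}(s)\big). \tag{2.8}
$$

From $d(tU_t)=U_t\,dt+t\,d\theta_t$ we obtain $Z_t(\theta^*)=M_t+N_t$, where

$$
M_t=\int_1^tG_s\sigma(X_s)dB_s,
$$

$$
N_t=U_1-I^{-1}S_1+\int_1^t\big[\mathrm{Id}-H_0(X_s)\nabla b(X_s,\theta^*)\big]U_s\,ds+\int_1^tn_s\,ds.
$$

The remainder satisfies $|n_s|\le w(X_s)(|G_s||U_s|+|U_s|^2)$, by Taylor's formula and because $1-\chi(\theta_s)\le C|U_s|^2$.

The square bracket is centred under $\pi^{\theta^*}$. By Lemma 2.8 with $\varphi(y)=|y-\theta^*|$ and $K_f=1$, each dyadic interval contributes at most $C$ to the $L^2$ norm of its integral. With (2.7) and (2.8), this gives

$$
\|N_t\|_2\le C\big(1+\log t+\sqrt t/L_t\big)\le C\sqrt t/L_t.
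$$

Itô's isometry and the same two bounds give

$$
\mathbb E|M_t|^2\le C(\log t+t/L_t)\le Ct/L_t,\qquad|\mathbb E\langle M_t,S_t\rangle|\le C(\sqrt t+t/L_t)\le Ct/L_t,
$$

where $\langle\cdot,\cdot\rangle$ is the Euclidean product. Hence $\Delta_t(\theta^*)\le C/L_t$. By (2.3) and $\|S_t\|_2\le C\sqrt t$,

$$
R_t(\theta^*)=d+O(1/t)+2t^{-1}\mathbb E\langle M_t+N_t,S_t\rangle+\Delta_t(\theta^*)=d+O(1/L_t).
$$

Finally, the quadratic variation of $S_t/\sqrt t$ converges to $I$ by Lemma 2.8, so $S_t/\sqrt t\Rightarrow N(0,I)$ by the martingale central limit theorem. If $L_t\to\infty$, then $\Delta_t\to0$ and (1.3) follows. $\square$

### 2.5. Rigidity of efficient estimators

We now consider an arbitrary Markov estimator of roughness $L$. For $\eta\in(0,1/2]$, put $\ell_t=\lfloor\eta t/L_t\rfloor$. Over a window of this length, the movement of the estimate changes the coefficients by only $O(\eta)$. We say that a point $\theta\in\Theta$ is *$\eta$-efficient at time $t$* if

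$$
\mathbb P_\theta\big(|Z_t(\theta)|+|Z_{t+\ell_t}(\theta)|>\eta\sqrt{\ell_t}\big)\le\eta. \tag{2.9}
$$

In the rest of Section 2, constants $C$ do not depend on $\eta$.

**Proposition 2.11. Rigidity.** *For each $\tau>0$ there is $\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and all large $t$, every point $\theta$ that is $\eta$-efficient at time $t$ satisfies*

$$
\Big|\frac1{\ell_t}\int_t^{t+\ell_t}F^{\theta^\circ}(s,\theta)\,ds-v(\theta,\theta^\circ)\Big|\le\tau\qquad\text{for all }\theta^\circ\in\Theta.
$$

**Proof.** Write $\ell=\ell_t$, $t'=t+\ell$ and $F=F^\theta$, and omit the argument $\theta$ from $I$, $S$ and $Z$. Note that $\ell\to\infty$, $L_{t'}\le2L_t$ and $L_t\ell/t\le\eta$. Steps 1 to 3 take place under $\mathbb P_\theta$. All bounds hold for $t$ beyond a threshold that depends on $\eta$ but not on $\theta$ or $\theta^\circ$.

*Step 1: freezing the coefficients.* Let $\mathcal E$ be the complement of the event in (2.9). On $\mathcal E$ we have $|\theta_t-\theta|\le(\sqrt\ell+C|S_t|)/t$. With (2.2), for $s\in[t,t']$,

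$$
\big\|\mathbf 1_{\mathcal E}\,L_t|\theta_s-\theta|\big\|_4\le CL_t/\sqrt t+C\eta\le C\eta. \tag{2.10}
$$

Hence $\varphi(y)=\min\{1,L_t|y-\theta|\}$ satisfies $\|\varphi(\theta_s)\|_4\le C\eta^{1/4}$. For $u\in[t,t']$, define the frozen update

$$
A_u=\int_t^u\big[a(s,X_s,\theta)-F(s,\theta)\big]ds+\int_t^uh(s,X_s,\theta)\,dY_s+\int_t^u\!\!\int j(s,X_{s-},\theta,z)\,\tilde\mu(ds,dz),
$$

and define $E_u$ by

$$
\int_t^us\,d\theta_s=\int_t^uF(s,\theta_s)\,ds+A_u+E_u. \tag{2.11}
$$

Let $f=a+hb(\cdot,\theta)-F$. Then $E_u$ is the sum of $\int_t^u[f(s,X_s,\theta_s)-f(s,X_s,\theta)]ds$ and two martingales. All three integrands are bounded by $w(X_s)\varphi(\theta_s)$, times $\kappa(z)$ for the jump part. Lemma 2.8 and the BDG inequalities give

$$
\|A_u\|_4\le C\sqrt\ell,\qquad\|E_u\|_2\le C\eta^{1/4}\sqrt\ell. \tag{2.12}
$$

The difference between the frozen update and Fisher scoring is

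$$
Q=A_{t'}-I^{-1}(S_{t'}-S_t),\qquad\|Q\|_4\le C\sqrt\ell.
$$

*Step 2: the mean field under $\mathbb P_\theta$ is small at $\theta$.* By (2.11),

$$
Z_{t'}-Z_t=\int_t^{t'}\big[\theta_s-\theta+F(s,\theta_s)\big]ds+Q+E_{t'}.
$$

Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. Since $\mathbb P_\theta(\mathcal E)\ge1/2$, (2.10) and (2.12) give

$$
\Big|\int_t^{t'}F(s,\theta)\,ds\Big|\le C\sqrt\ell+C\eta\ell\le C\eta\ell. \tag{2.13}
$$

*Step 3: $Q$ has small conditional variance.* Let $y_u$ solve $\dot y_u=F(u,y_u)/u$ with $y_t=\theta_t$, and put $V_u=u(\theta_u-y_u)$. By (2.11),

$$
V_u=A_u+E_u+\int_t^u\big[V_s/s+F(s,\theta_s)-F(s,y_s)\big]ds.
$$

The integrand is bounded by $CL_t|V_s|/t$. Gronwall's inequality gives $\|V_u\|_2\le C\sqrt\ell$, and then $\|V_{t'}-A_{t'}\|_2\le C\eta^{1/4}\sqrt\ell$.

The variable $\Xi=I^{-1}S_t-t'(y_{t'}-\theta)$ is $\mathcal F_t$-measurable, and $Q-\Xi=Z_{t'}-(V_{t'}-A_{t'})$. By (2.9) and Chebyshev's inequality,

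$$
\mathbb P_\theta\big(|Q-\Xi|>2\eta^{1/8}\sqrt\ell\big)\le C\eta^{1/4}.
$$

Let $Q'$ be a conditionally independent copy of $Q$ given $\mathcal F_t$. Then $|Q-Q'|\le4\eta^{1/8}\sqrt\ell$ outside an event of probability at most $C\eta^{1/4}$. On that event we use the Cauchy–Schwarz inequality and the bound on $\|Q\|_4$. This gives

$$
\mathbb E_\theta\big|Q-\mathbb E_\theta[Q\mid\mathcal F_t]\big|^2=\tfrac12\mathbb E_\theta|Q-Q'|^2\le C\eta^{1/8}\ell. \tag{2.14}
$$

*Step 4: transfer to $\theta^\circ$.* The laws under $\theta$ and $\theta^\circ$ may be almost singular over the whole window, so we compare them on unit intervals. Write $Q=\sum_{k<\ell}Q_k$, where $Q_k$ is the contribution of $(t+k,t+k+1]$. Each $Q_k$ is a functional of the observations on that interval. By the equivalence in Lemma 2.7, one version serves for all parameters.

Under any parameter, $\mathbb E[|Q_k|^2\mid X_{t+k}=x]\le w(x)$. Also $\bar{\mathbb E}_\theta Q_k=0$. By Condition 2.2, the functions

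$$
\Phi_k(x)=\sum_{k\le i<\ell}\mathbb E_\theta[Q_i\mid X_{t+k}=x]
$$

are therefore bounded by a common envelope. Put $\zeta_k=Q_k+\Phi_{k+1}(X_{t+k+1})-\Phi_k(X_{t+k})$. Under $\mathbb P_\theta$ these are martingale differences, with sum $Q-\Phi_0(X_t)=Q-\mathbb E_\theta[Q\mid\mathcal F_t]$. By Condition 2.2, $\mathbb E_\theta|\zeta_k|^2$ and $\bar{\mathbb E}_\theta|\zeta_k|^2$ differ by a quantity exponentially small in $t$. So (2.14) gives

$$
\sum_{k<\ell}\bar{\mathbb E}_\theta|\zeta_k|^2\le C\eta^{1/8}\ell. \tag{2.15}
$$

Fix $\alpha>0$. Lemma 2.7(c), stationarity and Chebyshev's inequality give

$$
\bar{\mathbb P}_{\theta^\circ}(|\zeta_k|>\alpha)\le\alpha^2+C_\alpha\bar{\mathbb E}_\theta|\zeta_k|^2.
$$

Since $\bar{\mathbb E}_{\theta^\circ}|\zeta_k|^2\le C$, it follows that $\bar{\mathbb E}_{\theta^\circ}|\zeta_k|\le C\alpha+C_\alpha(\bar{\mathbb E}_\theta|\zeta_k|^2)^{1/2}$. Summing over $k$ and using (2.15), we get

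$$
\ell^{-1}|\bar{\mathbb E}_{\theta^\circ}Q|\le C\alpha+C_\alpha\eta^{1/16}+C/\ell.
$$

On the other hand, the definition of $Q$ gives

$$
\bar{\mathbb E}_{\theta^\circ}Q=\int_t^{t'}\big[F^{\theta^\circ}(s,\theta)-F(s,\theta)\big]ds-\ell\,v(\theta,\theta^\circ).
$$

In view of (2.13), it remains to choose $\alpha$ small, then $\eta$ small, and then $t$ large. $\square$

### 2.6. Lower bounds

Let $W$ be a trap for $\theta^\circ$ with level $\lambda$. Write $\bar g=\bar g(\cdot,\theta^\circ)$ and $v=v(\cdot,\theta^\circ)$. The set $W_\lambda=\{y\in W:\bar g(y)\le\lambda\}$ is compact. The next proof follows the usual argument that a stochastic approximation stays near an attainable attractor with positive probability, see Benaïm (1999). Here the mean field is identified by Proposition 2.11.

**Proposition 2.12. Trapping.** *The following holds for every sufficiently small $\eta>0$. Suppose that, for all large $t$, each $y\in W_\lambda$ is within $\eta/L_t$ of a point that is $\eta$-efficient at time $t$. Then $\mathbb P_{\theta^\circ}(\theta_t\in W\text{ for all large }t)>0$.*

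**Proof.** As $\lambda$ is not a critical value, there are $\alpha,\gamma_0>0$ such that

$$
\langle\nabla\bar g,v\rangle=-|\nabla\bar g|^2_{I^{-1}}\le-\gamma_0\qquad\text{on }\{y\in W_\lambda:\bar g(y)\ge\lambda-\alpha\}.
$$

Choose $\tau$ with $\tau\sup|\nabla\bar g|\le\gamma_0/2$, and take $\eta\le\eta_0$ as in Proposition 2.11. For large $T$, put $T_0=T$, $T_{k+1}=T_k+\ell_{T_k}$ and $\epsilon_k=\ell_{T_k}/T_k$. Then $\eta/2\le L_{T_k}\epsilon_k\le\eta$ and $T_k^{-2/5}\le\eta\epsilon_k$.

Work under $\mathbb P_{\theta^\circ}$ on $\Omega_T$, and suppose $\theta_{T_k}\in W_\lambda$. On $[T_k,T_{k+1}]$ we have $|\theta_s-\theta_{T_k}|\le C\epsilon_k\le C\eta$, so the path stays in $W$ if $\eta$ is small. Let $\theta$ be an $\eta$-efficient point at time $T_k$ within $\eta/L_{T_k}$ of $\theta_{T_k}$. Replacing $\theta_s$ by $\theta$ changes $F^{\theta^\circ}(s,\theta_s)$ by at most $C\eta$. Proposition 2.11 therefore gives

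$$
|\theta_{T_{k+1}}-\theta_{T_k}-\epsilon_kv(\theta_{T_k})|\le(\tau+C\eta)\epsilon_k.
$$

By Taylor's formula,

$$
\bar g(\theta_{T_{k+1}})-\bar g(\theta_{T_k})\le\epsilon_k\big(\langle\nabla\bar g,v\rangle(\theta_{T_k})+\gamma_0/2+C\eta\big).
$$

For small $\eta$, the right-hand side is negative if $\bar g(\theta_{T_k})\ge\lambda-\alpha$, and it is at most $\alpha$ in any case. Hence $\theta_{T_{k+1}}\in W_\lambda$. By induction, on $\Omega_T\cap\{\theta_T\in W_\lambda\}$ the estimate never leaves $W$ after time $T$.

It remains to show that this event has positive probability. For small $\eta$, the set $W_\lambda$ contains a ball of radius $2\eta$. Let $\theta$ be $\eta$-efficient at time $T$ and within $\eta$ of its centre. By (2.9) and $\|S_T\|_2\le C\sqrt T$, we have $\mathbb P_\theta(|\theta_T-\theta|\le\eta)\ge1/3$ for large $T$.

Thus, for a constant $M$ independent of $T$, the event $\{\theta_T\in W_\lambda,\ |X_T|\le M\}$ has positive $\mathbb P_\theta$-probability. By Lemma 2.7, it also has positive $\mathbb P_{\theta^\circ}$-probability. Given this event, $\Omega_T$ has probability at least $1/2$ for large $T$, by Proposition 2.9. $\square$

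Fix such an $\eta$, smaller than the distance from $W_\lambda$ to $\partial W$. We find efficient points with the integration by parts that underlies the van Trees inequality, see Gill and Levit (1995).

**Proof of Theorem 2.6(ii).** Suppose that $\sup_{\Theta_0}R_t\le d+\varepsilon/L_t$ for all large $t$, where $\varepsilon>0$ is chosen below. Let $\beta_u(\theta)=\mathbb E_\theta\theta_u-\theta$ be the bias. By Lemma 2.7(b), $\mathbb E_\theta\langle\theta_u-\theta,S_u(\theta)\rangle=d+\operatorname{div}\beta_u(\theta)$. Expanding the square in $\Delta_u$ and using (2.3) gives

$$
\Delta_u=R_u-d-2\operatorname{div}\beta_u+O(1/u).
$$

Also $\beta_u=u^{-1}\mathbb E_\theta Z_u$, so $|\beta_u|\le C(\Delta_u/u)^{1/2}$.

Fix $y\in W_\lambda$. By rescaling a fixed density, choose a smooth density $\varpi$ supported in the ball of radius $\eta/L_t$ about $y$, with $J=\int|\nabla\varpi|^2/\varpi\le CL_t^2/\eta^2$. Then

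$$
-2\int\varpi\operatorname{div}\beta_u=2\int\langle\beta_u,\nabla\varpi\rangle\le\frac12\int\varpi\,\Delta_u+\frac{CJ}u.
$$

Since $L_t^3/t\to0$, for large $t$ and all $u\ge t$ we obtain

$$
\int\varpi\,\Delta_u\le\frac{2\varepsilon}{L_t}+\frac{C(1+J)}t\le\frac{3\varepsilon}{L_t},
$$

uniformly in $y$. So the ball contains a point $\theta$ with $\Delta_t(\theta)+\Delta_{t+\ell_t}(\theta)\le6\varepsilon/L_t$. At this point,

$$
\mathbb E_\theta\big(|Z_t|^2+|Z_{t+\ell_t}|^2\big)\le C\varepsilon\,\ell_t/\eta.
$$

The probability in (2.9) is then at most $C\varepsilon/\eta^3$, which is at most $\eta$ when $\varepsilon=\eta^4/C$.

Proposition 2.12 and Fatou's lemma now give $\liminf_tR_t(\theta^\circ)/t>0$, a contradiction. The upper limit in (ii) is therefore at least $\varepsilon$. $\square$

**Proof of Theorem 2.6(iii).** After enlarging the envelope, we may take $L\equiv1$. Let $\varpi$ be a smooth density with compact support in $W$. We first show that

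$$
Z_t(\theta)/\sqrt t\to0\quad\text{in probability under }\varpi(\theta)\,d\theta\,\mathbb P_\theta. \tag{2.16}
$$

This is a form of the classical fact that efficient estimators are asymptotically linear, see van der Vaart (1998, Chapter 8). We give a direct proof.

Put $V=\sqrt t(\theta_t-\theta)$ and $\hat S=S_t(\theta)/\sqrt t$, so that $Z_t/\sqrt t=V-I^{-1}\hat S$. Let $f:\mathbb R^d\to\mathbb R^d$ be smooth with compact support. By Lemma 2.7(b) and Taylor's formula for $f$,

$$
\operatorname{div}_\theta\mathbb E_\theta f(V)=\sqrt t\;\mathbb E_\theta\big[\langle f(V),\hat S\rangle-\operatorname{div}f(V)\big].
$$

After an integration by parts, the integral of the left-hand side against $\varpi$ is bounded in $t$. So (1.3), (2.3) and dominated convergence give

$$
\int\mathbb E_\theta|f(V)-I^{-1}\hat S|_I^2\,\varpi\,d\theta\longrightarrow\int\mathbb E\big[|f(N_\theta)|_I^2-2\operatorname{div}f(N_\theta)+d\big]\varpi\,d\theta,
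$$

where $N_\theta\sim N(0,I(\theta)^{-1})$. Take $f(u)=u\,\phi(u/M)$, with $\phi$ a smooth cutoff equal to one on the unit ball. As $M\to\infty$, the right-hand side tends to $d-2d+d=0$. The upper limit in $t$ of the probability that $f(V)\ne V$ also tends to zero. This proves (2.16).

Cover $W_\lambda$ by finitely many balls of radius $\eta/2$ centred in $W_\lambda$, and apply (2.16) to a density in each. Since $\ell_t\sim\eta t$, every ball contains an $\eta$-efficient point for all large $t$. Proposition 2.12 completes the proof. $\square$

## 3. Performance of Markov estimators in a frequency model

The examples in Bhudisaksang and Cartea (2021) have drifts that are linear in $\theta$, so $\bar g$ is convex and there are no traps. We show that a bounded nonlinear perturbation of the Ornstein–Uhlenbeck-type process already has one. Let

$$
dX_t=\big(-X_t+\sin(\theta^*X_t)\big)dt+dB_t+\int z\,\tilde\mu(dt,dz), \tag{3.1}
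$$

where $\nu$ is a finite measure with moments of all orders. Write $m_2=\int z^2\nu(dz)$.

### 3.1. Verification of the conditions

Condition 2.1 is immediate. The functions $(1+x^2)^{q/2}$ satisfy a geometric drift condition uniformly in $\theta$. With probability $e^{-\nu(\mathbb R)}$ there is no jump in $[0,1]$. The process is then a diffusion with unit volatility, whose drift is locally bounded uniformly in $\theta$. Its transition density at time one is thus uniformly bounded below on compact sets. Harris' theorem, in the quantitative form of Hairer and Mattingly (2011), gives Condition 2.2.

Applying the generator to $x^2$ shows that $\int x^2\,d\pi^\theta\le2+m_2$. Applying it to $e^{iux}$ shows that the characteristic function $\hat\pi^\theta$ satisfies

$$
\Big(\frac{u^2}2-\int(e^{iuz}-1-iuz)\,\nu(dz)\Big)\hat\pi^\theta(u)=iu\int b(x,\theta)e^{iux}\,\pi^\theta(dx).
$$

The factor on the left has real part at least $u^2/2$. Hence, for all real $\theta$,

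$$
|\hat\pi^\theta(u)|\le C_3/|u|,\qquad C_3=2\big(1+\sqrt{2+m_2}\big). \tag{3.2}
$$

In particular, $\pi^\theta$ has no atoms. The functions $x\cos(\theta x)$ and, for $\theta\ne\theta^*$, $\sin(\theta x)-\sin(\theta^*x)$ have countably many zeros. Condition 2.3 follows.

### 3.2. Existence of a trap

Put $A=5C_3$, $\Theta_0=[-A,2A]$, $\Theta=[-A-1,2A+1]$ and $\theta^\circ=2A$. With $\hat\pi=\hat\pi^{\theta^\circ}$,

$$
2\big(\bar g(\theta,\theta^\circ)-\bar g(0,\theta^\circ)\big)=\frac12-\operatorname{Re}\Big[\frac12\hat\pi(2\theta)+\hat\pi(\theta^\circ-\theta)-\hat\pi(\theta^\circ+\theta)\Big].
$$

At $\theta=\pm A$, (3.2) bounds this below by $1/2-9C_3/(4A)=1/20$. By Sard's theorem, $(-A,A)$ is a trap for $\theta^\circ$.

Consequently, any Markov estimator of bounded roughness that is efficient at the low frequencies $|\theta|<A$ fails, with positive probability, to find the frequency $2A$. The sweeping estimator has gain

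$$
H(t,x,\theta)=\frac{x\cos(\theta x)}{I(\theta)}+K\,\Psi(t,\theta)\,(c_k-\theta)\big(\sin(c_kx)-\sin(\theta x)\big),
$$

and it is efficient at every frequency in $\Theta_0$ whenever $L_t\to\infty$. For $L_t=t^\alpha$ with $0<\alpha<1/3$, its worst-case risk is $1+O(t^{-\alpha})$. No Markov estimator of that roughness has worst-case risk $1+o(t^{-\alpha})$.

## 4. Conclusions and future research

An online estimator can match the first-order performance of the MLE in a multimodal model while storing only its current value. To do so, its update rule must become sharper over time, and the best excess risk is inversely proportional to the roughness allowed.

The results are asymptotic, and the lower bound concerns the upper limit in time. The constants in the construction are large: one pass through $N$ centres multiplies time by $e^{PN}$, and $N$ can be exponential in $d$. The function $I$ must also be computed in advance. We make no claim about performance on short samples.

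Several questions remain. One is the optimal excess risk when $L_t$ grows at least as fast as $t^{1/3}$, where the integration by parts in Section 2.6 no longer resolves the shell. Another is misspecification, under which the innovations are not centred at the best parameter and a passing shell displaces the estimate. For adaptive robust control, the next step is to let a control that depends on $\theta_t$ act on the dynamics of $X$.

## Appendix A

### A.1 Proof of Lemma 2.7

Put $u_s=b(X_s,\theta')-b(X_s,\theta)$. Apply Girsanov's theorem (Jacod and Shiryaev, 2003, Chapter III) up to the exit times of $X$ from balls. Neither process explodes, so the laws are equivalent on $\mathcal F_t$, with log-density

$$
\Lambda_t=\int_0^tu_s^\top\Sigma(X_s)^{-1}\big(dY_s-b(X_s,\theta)ds\big)-\frac12\int_0^t|u_s|^2_{\Sigma(X_s)^{-1}}ds.
$$

Fix $t$; in (a) and (b), constants may depend on it. Under both $\mathbb P_{x,\theta}$ and $\mathbb P_{x,\theta'}$, we have $\|\Lambda_t\|_4\le w(x)|\theta'-\theta|$.

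(a) Let $P_\theta$ be the transition operator at time one, and let $|f|\le1+|\cdot|^q$. The inequality $|e^\Lambda-1|\le|\Lambda|(1+e^\Lambda)$ gives $|(P_\theta-P_{\theta'})f(x)|\le w(x)|\theta-\theta'|$. By Condition 2.2 and a telescoping sum,

$$
|\pi^\theta f-\pi^{\theta'}f|=\Big|\sum_{k\ge0}\pi^\theta(P_\theta-P_{\theta'})\big(P_{\theta'}^kf-\pi^{\theta'}f\big)\Big|\le C|\theta-\theta'|.
$$

The claims follow from this bound, Conditions 2.1 and 2.3, and compactness.

(b) The inequality $|e^\Lambda-1-\Lambda|\le\Lambda^2(1+e^\Lambda)$ gives

$$
\big|\mathbb E_{\theta'}V-\mathbb E_\theta V-\mathbb E_\theta[V\Lambda_t]\big|\le\mathbb E_\theta\big[|V|\Lambda_t^2\big]+\mathbb E_{\theta'}\big[|V|\Lambda_t^2\big]\le C|\theta'-\theta|^2.
$$

By Taylor's formula, $\|\Lambda_t-\langle\theta'-\theta,S_t(\theta)\rangle\|_2\le C|\theta'-\theta|^2$ under $\mathbb P_\theta$. This identifies the gradient, which is bounded by the Cauchy–Schwarz inequality.

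(c) Let $\mathbb Q$ be the law with parameter $\theta'$ and $X_0\sim\pi^\theta$, and let $A_T$ be the event $A$ shifted by time $T$. Condition 2.2 gives $\bar{\mathbb P}_{\theta'}(A)\le\mathbb Q(A_T)+Ce^{-C_2T}$. Since $\mathbb E_{\mathbb Q}|\Lambda_{T+1}|\le C(T+1)$, for any $M>0$ we have

$$
\mathbb Q(A_T)\le e^M\bar{\mathbb P}_\theta(A_T)+\mathbb Q(\Lambda_{T+1}>M)\le e^M\bar{\mathbb P}_\theta(A)+C(T+1)/M.
$$

Choose first $T$ and then $M$ large. $\square$

### A.2 Proof of Lemma 2.8

Set $f=0$ for $s>t+\ell$. Put $N=\lceil\ell\rceil$, $s_k=t+k$, $y_k=\theta_{s_k}$ and $\bar\varphi=\sup_{t\le s\le t+\ell}\|\varphi(\theta_s)\|_{2p}$. Define

$$
\Phi_k(x,y)=\int_{s_k}^\infty\mathbb E_{x,\theta}\big[f(s,X_{s-s_k},y)\big]ds.
$$

Apply Condition 2.2 to $f$ and to its increments in $y$. This shows that $|\Phi_k(x,y)|\le w(x)\varphi(y)$ and that $\Phi_k(x,\cdot)$ is $K_fw(x)$-Lipschitz. By the Markov property, the variables

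$$
\zeta_k=\int_{s_k}^{s_{k+1}}f(s,X_s,y_k)\,ds+\Phi_{k+1}(X_{s_{k+1}},y_k)-\Phi_k(X_{s_k},y_k),\qquad k<N,
$$

are martingale differences. Hölder's inequality gives $\|\zeta_k\|_p\le C\bar\varphi$. For $u\in[s_k,s_{k+1}]$,

$$
\begin{aligned}
\int_t^uf(s,X_s,\theta_s)ds={}&\sum_{i<k}\zeta_i+\Big[\Phi_0(X_t,y_0)-\Phi_k(X_{s_k},y_k)+\int_{s_k}^uf(s,X_s,y_k)ds\Big]\\
&+\sum_{i<k}\big[\Phi_{i+1}(X_{s_{i+1}},y_{i+1})-\Phi_{i+1}(X_{s_{i+1}},y_i)\big]\\
&+\int_t^u\big[f(s,X_s,\theta_s)-f(s,X_s,y_{\lfloor s-t\rfloor})\big]ds.
\end{aligned}
$$

By Burkholder's inequality, the maximum of the first sum has $L^p$ norm at most $C\sqrt N\bar\varphi$. For each $k$, the supremum over $u$ of the first bracket has norm at most $C\bar\varphi$. Its maximum over $k$ therefore has norm at most $CN^{1/p}\bar\varphi\le C\sqrt N\bar\varphi$. By (2.2), each unit interval contributes at most $CK_f/t$ to the norms of the last two terms. Since $N\le2\ell$, the lemma follows. $\square$
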